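# Tunneling by Simultaneous Perturbation Stochastic Approximation With Weak Injected Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how hard it can be for simultaneous perturbation stochastic approximation (SPSA) to leave a well of the loss function when the injected Gaussian noise is weak relative to the gain. The setting is Bernoulli perturbations, exact measurements, and periodic losses of two or more variables. For generic analytic losses, we compute the limit of the large-deviation cost of moving between any two points as the ratio of noise to gain tends to zero. The limit is a weighted length, possibly infinite, that does not involve barrier heights. Under a finiteness condition, it governs which minima are selected by logarithmic cooling with weak noise. We give smooth losses for which the selected minimum is not global, however large the cooling constant. Injecting the noise along the perturbation, with the same covariance, restores global convergence.

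**Index Terms**—Global convergence, large deviations, simulated annealing, simultaneous perturbation stochastic approximation (SPSA), stochastic optimization.

## I. INTRODUCTION

A standard way to seek the global minimum of a loss function $L(\theta)$, $\theta\in\mathbf R^p$, is to add slowly decreasing noise to a descent method. When the gradient $g(\theta)$ is unavailable, an economical choice is SPSA [16], which leads to the recursion

$$\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k(\hat\theta_k)+q_k\omega_k,\tag{1}$$

$$\hat g_k(\theta)=\frac{L(\theta+c_k\Delta_k)-L(\theta-c_k\Delta_k)}{2c_k}\,\Delta_k.\tag{2}$$

Here $\Delta_k$ is uniform on $\Sigma=\{-1,1\}^p$ and $\omega_k$ is $N(0,I)$. The recursion contains two kinds of noise: the injected term, and the "effective noise" $\hat g_k-g$.

Maryak and Chin [14], building on [7], obtained global convergence of (1) for gains with $q_k/a_k\to\infty$. They also argued that the effective noise can take the place of the injected noise in Kushner's annealing scheme [12], in which $q_k/a_k$ is constant. This suggests a question. *If we use the SPSA gradient in that scheme and turn the ratio $\epsilon=q_k/a_k$ down toward zero, what becomes of the barriers between the minima?*

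With the exact gradient, crossing a barrier of height $H$ has probability of exponential order $\exp(-2H/(\epsilon q_k))$. A rough calculation suggests that SPSA behaves differently. Whenever $\Delta_{k1}=-\Delta_{k2}$, the estimate (2) exerts no force in the direction $(1,1,0,\dots,0)$. This happens $N$ times in a row with probability $2^{-N}$. During such a run, the injected noise moves the iterate a distance $w$ in that direction with probability about $\exp(-w^2/(2Nq_k^2))$. The best $N$ gives

$$\exp(-\sigma_0w/q_k),\qquad \sigma_0\equiv\sqrt{2\log2}.$$

The exponent involves the width of the barrier and not its height, so we call the effect tunneling.

The closest earlier work is [1]. It shows that stochastic gradient descent concentrates at the minimizers of a Freidlin–Wentzell energy, which need not minimize the loss, and it evaluates this energy for Gaussian-type noise. Barrier reduction by randomly switched forces is computed numerically in [17]. The calculation above is related to the exponential tails of random affine recursions whose contraction can pause (see [8]). Recent studies of two-measurement methods treat Langevin sampling [13] and annealing through diffusion approximations [10], [15]. Such approximations retain two moments of each step, so they cannot distinguish the recursions in Theorems 3 and 4 below. To our knowledge, the weak-injection limit has not been identified before.

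The main goal of this paper is to compute that limit, which we do in Section II. Section III gives the consequences for global convergence, and Section IV is a summary. The proofs are in the Appendix.

## II. THE COST OF A TRANSITION UNDER WEAK INJECTED NOISE

Throughout, $p\ge2$ and $L$ is $2\pi$-periodic in each variable, as for the losses of many parameterized quantum circuits. We regard the iterates as points of $\Theta=\mathbf R^p/2\pi\mathbf Z^p$. A prime denotes transpose, and $P_W$ is the orthogonal projection onto a subspace $W$.

We first recall the usual large-deviation cost. For $\Delta$ uniform on $\Sigma$, let

$$h(G,\xi)=\tfrac12|\xi|^2+\log E\exp[-(\Delta'G)(\Delta'\xi)],\qquad \Lambda(G,v)=\sup_\xi\,[\xi'v-h(G,\xi)],\tag{3}$$

$$V_\epsilon(x,y)=\inf\int_0^T\Lambda\big(g(\phi)/\epsilon,\dot\phi\big)\,dt.\tag{4}$$

The infimum is over $T>0$ and absolutely continuous paths $\phi$ from $x$ to $y$. This is the quasi-potential of (1) when $q_k/a_k=\epsilon$. It assigns the exponential order $\exp(-V_\epsilon(x,y)/q_k)$ to a passage from $x$ to the vicinity of $y$.

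Next we define the limiting cost. The *sign pattern* of a vector $\xi$ is the list of signs ($+$, $0$, or $-$) of $\Delta'\xi$, $\Delta\in\Sigma$. Let

$$Z(\theta)=\{\Delta\in\Sigma:\Delta'g(\theta)=0\},\qquad \sigma(\theta)=\sqrt{2\log\big(2^p/|Z(\theta)|\big)}\in[0,\infty].$$

Let $C(\theta)$ be the convex cone generated by $\{\Delta\in\Sigma:\Delta'g(\theta)\le0\}$. With the convention $\infty\cdot0=0$, put

$$D(x,y)=\inf\int\sigma(\phi)\,\operatorname{dist}\big(\dot\phi,C(\phi)\big)\,dt,\tag{5}$$

where the infimum is over Lipschitz paths from $x$ to $y$.

Theorem 1 uses the following hypotheses, in which $W$ ranges over the nonzero subspaces spanned by elements of $\Sigma$.

- H1. $L$ is thrice continuously differentiable on $\Theta$, and its critical points are nondegenerate.
- H2. $L$ is real analytic.
- H3. For each $W$, zero is a regular value of $P_Wg:\Theta\to W$.
- H4. For each $W$ and $x$, the function $w\mapsto L(x+w)$ on $W$ has only isolated critical points.

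*Comments:*

1) Hypotheses H1, H3, and H4 are generic. Any analytic periodic loss satisfies them after the addition of almost any trigonometric polynomial of degree at most $p+1$ (Appendix, part E).

2) In (5), motion within the cone $C$ is free. Other motion is possible only where some perturbation is orthogonal to the gradient. Its price is set by the Littlewood–Offord probability $P(\Delta'g=0)$ (see [5]). Since this probability is at most $1/2$ when $g\ne0$, we have $\sigma\ge\sigma_0$ away from critical points.

3) The cost $D$ depends on $L$ only through the sign patterns of $g$. For example, composing $L$ with any smooth function of positive derivative leaves $D$ unchanged, whatever this does to the barrier heights.

Our main result is the following.

**Theorem 1:** Under H1 through H4, for all $x,y\in\Theta$,

$$\lim_{\epsilon\to0}V_\epsilon(x,y)=D(x,y)\in[0,\infty].$$

The exact-gradient cost of crossing a barrier, by comparison, grows like $1/\epsilon$. The next bounds are convenient in examples and do not require analyticity.

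**Proposition 1:** Assume H1.

(a) Let $\nu=(\pm e_i\pm e_j)/\sqrt2$, where $e_i\ne e_j$ are coordinate vectors. Let $U\subset\mathbf R^p$ be an open set containing $x$ on which $\nu'(\theta-x)\le w$. Then, for every $\epsilon>0$, some $y\in\partial U$ has $V_\epsilon(x,y)\le\sigma_0w$.

(b) Let $U$ be a proper open subset of $\Theta$ containing $x$, with $b\equiv\min_{\partial U}L\ge L(x)$. If $|g|\le f(L)$ on $U$ for a continuous $f\ge0$, then

$$\liminf_{\epsilon\to0}\ \inf_{y\notin U}V_\epsilon(x,y)\ge\sigma_0\int_{L(x)}^b\frac{du}{f(u)}.$$

For a radially symmetric well of radius $R$ in which $L$ increases strictly outward, the two bounds agree. The cost of leaving from the center tends to $\sigma_0R$, for every depth and every $p\ge2$.

## III. SPSA WITH WEAK INJECTED NOISE AS AN OPTIMIZER

We now let the gains decrease. Let $\mathcal M$ be the finite set of local minima. An *$m$-tree* assigns one outgoing arrow to each point of $\mathcal M\setminus\{m\}$, in such a way that the arrows lead from every point to $m$. For a cost function $F$ on $\mathcal M\times\mathcal M$, define the tree energy of [6] and an associated constant by

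$$\mathcal E_F(m)=\min_{m\text{-trees}}\ \sum_{x\to y}F(x,y),\qquad B_F=\min_{m\in\mathcal M}\max_{x\in\mathcal M}F(x,m).$$

The assumptions on the algorithm are as follows.

- J1. The measurements in (2) are exact, the $\Delta_k$ are independent and uniform on $\Sigma$, and $\hat\theta_1$ is any fixed point.
- J2. The $\omega_k$ are independent $N(0,I)$ vectors, independent of $\{\Delta_k\}$.
- J3. $q_k=Q/\log(k+1)$, $a_k=q_k/\epsilon$, and $c_k=c/k^\gamma$, where $Q,\epsilon,c,\gamma>0$.

**Theorem 2:** Assume H1 through H4 and J1 through J3. Suppose that $B_D<\infty$ and $Q>3B_D$. Then, for every sufficiently small $\epsilon$, $\hat\theta_k$ converges in probability to the set of minimizers of $\mathcal E_D$.

*Note 1.* Neither this set nor the condition on $Q$ involves barrier heights. We have $B_D<\infty$ if, for example, one of the hypersurfaces $\{\Delta'g=0\}$ is connected, since each of them contains all the minima. The theorem makes no claim when $B_D=\infty$.

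The selected minimum need not be global. Let $\Omega$ be the open ball of radius 2 about $(\pi,\dots,\pi)$.

**Theorem 3:** Assume H1 and J1 through J3, and suppose that $L(\theta)=\sum_i(1-\cos\theta_i)$ on $\Theta\setminus\Omega$. There is an $\epsilon_0>0$, depending only on $L$, such that $\hat\theta_k\to0$ in probability whenever $\epsilon<\epsilon_0$ and $Q\ge8$.

Here $L(0)=0$, while $L$ may have arbitrarily deep minima in $\Omega$. For $p=2$, the ball covers almost a third of $\Theta$. A small change in the algorithm removes the difficulty.

**Theorem 4:** Assume H1, J1, and J3. Let $\omega_k=\zeta_k\Delta_k$, where the $\zeta_k$ are independent $N(0,1)$ scalars, independent of $\{\Delta_k\}$. For every $\epsilon>0$ and all sufficiently large $Q$, $\hat\theta_k$ converges in probability to the set of global minima of $L$.

*Note 2.* The steps in Theorems 3 and 4 have the same conditional mean and covariance. Putting the noise in the direction being updated is the idea behind random coordinate Langevin sampling [2].

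*Note 3.* Multiplying $L$ by a positive constant has the same effect on (1) as dividing $\epsilon$ by that constant. Theorem 3 therefore gives failures of global convergence at every fixed ratio $q_k/a_k$.

*Note 4.* The gains in J3 are outside the gain conditions of both theorems in [14], so Theorem 3 is not a counterexample to their statements. It does bear on the proof of [14, Th. 2], which transfers Kushner's conclusion to SPSA on the basis of a large-deviation estimate. Our recursion satisfies such an estimate, has the correct mean dynamics, and can move in every direction, but it selects a different minimum. The form of the action functional matters.

## IV. SUMMARY

For Bernoulli SPSA with exact measurements of a generic analytic periodic loss, the transition cost under weak injected noise converges to the weighted length (5). The effective noise thus helps the algorithm cross high barriers, but the limiting cost carries no information about depth. As a result, logarithmic cooling can select a nonglobal minimum. Noise injected along the perturbation avoids this failure. In our results the gains tend to zero at a fixed ratio $\epsilon$, and only then is $\epsilon$ made small. We have not treated schedules in which the ratio also tends to zero with $k$.

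## APPENDIX (LEMMAS AND PROOFS)

We write $K$ for finite constants that may change from line to line.

### A. Lemmas Related to Theorem 1

Put $W(x)=\operatorname{span}Z(x)$ and

$$\ell_\epsilon(x,v)=\max\{\xi'v:h(g(x)/\epsilon,\xi)\le0\}\ge0,\qquad \ell_0(x,v)=\sigma(x)\operatorname{dist}(v,C(x)).$$

We need two estimates of $h$. For nonempty $Z\subset\Sigma$, let $M_Z$ be the average of $\Delta\Delta'$ over $Z$. Restricting the expectation in (3) to $Z$ and applying Jensen's inequality gives

$$h(G,\xi)\ge\tfrac12|\xi|^2-\log(2^p/|Z|)-\xi'M_ZG.\tag{6}$$

Also, for each $0<\beta<\sigma_0$ there is a $t_\beta>0$ such that

$$h(G,\xi)\le0\quad\text{whenever }\ \xi=tG,\ \ 0<t\le t_\beta,\ \ |\xi|\le\beta.\tag{7}$$

To see this, flip the entry of $\Delta$ at which $|\xi_i|$ is largest. This pairing shows that $(\Delta'\xi)^2\ge|\xi|^2/p$ with probability at least $1/2$. With $s=|\xi|^2$, it follows that

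$$h\le s/2+\log[(1+e^{-s/(pt)})/2].$$

The right side is convex in $s$ and vanishes at $s=0$. It is negative at $s=\beta^2$ for small $t$, which proves (7).

The first lemma is the geometric form of the action (cf. [9]).

**Lemma 1.** $V_\epsilon(x,y)$ is the infimum of $\int\ell_\epsilon(\phi,\dot\phi)\,dt$ over Lipschitz paths from $x$ to $y$.

*Proof:* With $G=g(x)/\epsilon$, we have $\ell_\epsilon(x,v)=\inf_{\tau>0}\tau\Lambda(G,v/\tau)$. For $G\ne0$ this is Lagrange duality, since $h(G,\cdot)$ takes negative values. For $G=0$ both sides vanish.

Taking $\tau=1$ gives one inequality, because $\int\ell_\epsilon$ is invariant under reparameterization. For the other, choose a measurable minimizer $\tau(t)\in[1/n,n]$ along a given Lipschitz path, use it as a time change, and let $n\to\infty$ by dominated convergence. Q.E.D.

**Lemma 2.** Let $\lambda=1/\max|g|$. For small $\epsilon$, $\ell_\epsilon(x,v)\ge\lambda g(x)'v$ for all $x,v$. Moreover, each $x_0$ is the center of a closed ball $U$ on which $Z(x)\subset Z(x_0)$ and the following hold.

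(i) There is an $\alpha>0$ such that, for small $\epsilon$,
$$\ell_\epsilon(x,v)\ge\lambda g(x)'v+\alpha\operatorname{dist}(v,W(x_0))\quad\text{for }x\in U.$$

(ii) If $\xi$ has the sign pattern of $g(x_0)$ and $|\xi|<\sigma(x_0)$, then $\ell_\epsilon(x,v)\ge\xi'v$ on $U$ for small $\epsilon$. When $g(x_0)\ne0$, the supremum of $\xi'v$ over these $\xi$ is $\ell_0(x_0,v)$.

*Proof:* The first assertion is (7) with $\beta=1$. Choose $U$ so that the nonzero signs of $\Delta'g(x_0)$ persist on $U$. If $g(x_0)=0$, then $W(x_0)=\mathbf R^p$ and $\sigma(x_0)=0$, so nothing remains to prove. Assume $g(x_0)\ne0$.

For (i), take $\xi=\lambda g(x)+e$ with $e\perp W(x_0)$ and $|e|\le\alpha\le0.1$. For $\Delta\in Z(x_0)$, the product $(\Delta'g(x))(\Delta'\xi)$ equals $\lambda(\Delta'g(x))^2\ge0$. The other $\Delta$ make up at least half of $\Sigma$, and for them the product is bounded below on $U$ by a positive constant if $\alpha$ is small. Hence, uniformly,
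$$h(g(x)/\epsilon,\xi)\le0.605+\log(1/2+o(1))<0.$$
Maximizing $\xi'v$ over $e$ gives (i).

For (ii), $h(g(x)/\epsilon,\xi)\to(|\xi|^2-\sigma(x_0)^2)/2<0$ uniformly on $U$. The vectors with the sign pattern of $g(x_0)$ are dense in the polar cone of $C(x_0)$, as one sees by adding a small multiple of $g(x_0)$. Finally, the maximum of $\xi'v$ over the unit ball of that polar cone is $\operatorname{dist}(v,C(x_0))$. Q.E.D.

**Lemma 3.** Under H2 and H4, there are closed sets $\Theta=X_p\supset\dots\supset X_0\supset X_{-1}=\emptyset$ with the following properties. Each $Y_j=X_j\setminus X_{j-1}$ is a possibly empty $C^2$ submanifold. The sign pattern of $g$ is locally constant on $Y_j$, and the tangent spaces satisfy $T_xY_j\cap W(x)=\{0\}$.

*Proof:* We use the standard stratification and dimension properties of subanalytic sets [3]. Suppose that $X_j$ is closed and subanalytic, of dimension at most $j$. Let $Y$ be the set of its points near which it is a $j$-dimensional $C^2$ manifold with constant sign pattern. Then $Y$ is subanalytic and open in $X_j$, and $\dim(X_j\setminus Y)<j$.

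Let $Y_j$ be the open subanalytic subset of $Y$ on which $T_xY\cap W(x)=\{0\}$. If $Y\setminus Y_j$ had dimension $j$, it would contain an open piece of $Y$ on which $W(x)=W$ is constant and the projection $P_{W^\perp}$ has constant rank less than $j$. The constant rank theorem would give a curve in a translate of $W$ along which $P_Wg=0$, contrary to H4. So $X_{j-1}=X_j\setminus Y_j$ is closed, subanalytic, and of dimension less than $j$. Q.E.D.

### B. Proof of Theorem 1

**Lower bound.** Suppose that $d=\liminf V_\epsilon(x,y)<\infty$. Choose $\epsilon_n\to0$ and Lipschitz paths $\phi_n$ on $[0,1]$ from $x$ to $y$ such that $A_n(t)=\int_0^t\ell_{\epsilon_n}(\phi_n,\dot\phi_n)$ satisfies $A_n(1)\to d$. We must show that $D(x,y)\le d$. The difficulty is that we have no bound on the lengths of these paths.

By Lemma 2, the functions
$$R_n(t)=A_n(t)-\lambda[L(\phi_n(t))-L(x)]$$
are nondecreasing and uniformly bounded. Taking $(t+R_n(t))/(1+R_n(1))$ as the new time, we may assume that they have a common Lipschitz constant.

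*Step 1: The paths are equicontinuous.* Otherwise, along a subsequence, there are intervals $I_n$ of vanishing length for which $\phi_n(I_n)$ has diameter at least $\delta>0$. We may assume that these sets converge in the Hausdorff metric to a compact set $\Gamma$.

Choose $x_0\in\Gamma$ with $|Z(x_0)|$ least, and put $W=W(x_0)$. Take $U$ as in Lemma 2, of radius less than $\delta/3$. By H4 we may shrink $U$ so that $x_0$ is the only zero of $P_Wg$ in $U\cap(x_0+W)$; this is trivial if $W=\{0\}$. By minimality, $Z=Z(x_0)$ on $\Gamma\cap U$.

For large $n$, a subarc of $\phi_n|_{I_n}$ inside $U$ joins a point tending to $x_0$ with a point $y_n\in\partial U$, in one order or the other. The increment of $R_n$ on $I_n$ tends to zero, so Lemma 2(i) gives $\operatorname{dist}(y_n-x_0,W)\to0$. A limit point of $y_n$ then lies in $\Gamma\cap\partial U\cap(x_0+W)$ and is a zero of $P_Wg$. This is a contradiction.

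Passing to a subsequence, we now have $\phi_n\to\phi$ and $A_n\to A$ uniformly. The function $A$ is continuous and nondecreasing, with $A(0)=0$ and $A(1)=d$. Integrating Lemma 2 and passing to the limit shows that each time $u$ has a neighborhood in which, for $s<t$,

$$\ell_0\big(\phi(u),\phi(t)-\phi(s)\big)\le A(t)-A(s),\tag{8}$$

$$\operatorname{dist}\big(\phi(t)-\phi(s),W(\phi(u))\big)\le K(t-s).\tag{9}$$

Call $[s,t]$ *good* if $D(\phi(s),\phi(t))\le A(t)-A(s)$. By the triangle inequality for $D$, the union of two adjacent good intervals is good. We shall prove that $[0,1]$ is good.

*Step 2: If all closed subintervals of $(s,t)$ are good, so is $[s,t]$.* It suffices to find $t_i\uparrow t$ with $D(\phi(t_i),\phi(t))\to0$; the left endpoint is treated in the same way.

Suppose first that $\Delta'g(\phi(t_i))=0$ for some fixed $\Delta$ and some $t_i\uparrow t$. By H3, $\{\Delta'g=0\}$ is a closed submanifold, and on it $\ell_0(\cdot,v)\le\sqrt{2p\log2}\,|v|$. Short paths in this submanifold give the claim.

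Otherwise, $Z(\phi)$ is empty on some $[t_0,t)$, and the cone $C(\phi)=C$ is constant there. By (8) and continuity, all increments of $\phi$ on $[t_0,t]$ lie in $C$. Every generator of $C$ has negative inner product with $g(\phi(t_0))$, so $|v|\le-Kg(\phi(t_0))'v$ on $C$. This arc is therefore rectifiable. Its arclength derivative lies in $C$, so it has zero cost in (5).

*Step 3: Every interval is good.* We show, by downward induction on $j$, that intervals whose images avoid $X_j$ are good. This is vacuous for $j=p$. Assume it for $j$, and consider an interval whose image avoids $X_{j-1}$. By compactness, it suffices to show that all intervals sufficiently near each of its times $u$ are good. Put $x_0=\phi(u)$.

If $x_0\notin X_j$, the induction hypothesis applies. If $Z(x_0)$ is empty, then $\ell_0(\cdot,v)$ is constant near $x_0$, and we apply (8) to a straight segment.

In the remaining case, $x_0\in Y_j$ and $\ell_0(x_0,\cdot)$ is Lipschitz. Any two points $y_1,y_2\in Y_j$ near $x_0$ are joined in $Y_j$, in unit time, by a path with velocity $y_2-y_1+O(|y_2-y_1|^2)$; take a straight line in a chart. Along this path $\ell_0=\ell_0(x_0,\cdot)$. The tangent condition in Lemma 3 also gives $|y_2-y_1|\le K\operatorname{dist}(y_2-y_1,W(x_0))$. Hence (8) and (9) imply

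$$D(\phi(s),\phi(t))\le A(t)-A(s)+K(t-s)^2\tag{10}$$

whenever $s<t$ are near $u$ and $\phi(s),\phi(t)\in Y_j$.

Now take any $[s,t]$ near $u$ and cut it into pieces of length at most $\delta$. In each piece whose image meets $X_j$, mark the first and last times at which it does so. The marks divide $[s,t]$ into finitely many intervals of two kinds:

- intervals of length at most $\delta$ to which (10) applies;
- intervals whose interiors are mapped outside $X_j$, which are good by the induction hypothesis and Step 2.

Summing gives $D(\phi(s),\phi(t))\le A(t)-A(s)+K\delta$. Letting $\delta\to0$ completes the induction. Since $X_{-1}$ is empty, $D(x,y)\le d$.

**Upper bound.** Let $\phi$ be a unit-speed path from $x$ to $y$ with finite cost in (5). It spends zero time at the finitely many critical points, and we ignore those times. We displace it by $O(\epsilon)$, so that the gradient step supplies the free motion along $W(\phi)$.

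Fix $0<\eta<1$. Below, $Z$, $W$, $C$, $\sigma$, $g$, and $\nabla^2L$ are evaluated at $\phi(t)$. At times when $Z\ne\emptyset$, write

$$\dot\phi=u+w+b,\qquad |u|=\operatorname{dist}(\dot\phi,C),\quad w\in W,$$

where $b$ is a nonnegative combination of the $\Delta$ with $\Delta'g<0$. These vectors can be chosen bounded and measurable, by using Carathéodory's theorem to express the projection onto $C$ through linearly independent generators. Put $\tau=\eta+|u|/\sigma$, and let $z_*$ be the solution of least norm of

$$M_Z\nabla^2L\,z_*=-w/\tau.\tag{11}$$

Since $M_Z$ is invertible on $W$ and zero on $W^\perp$, a solution exists by H3. It is bounded in $t$ because the finitely many sets $\{P_Wg=0\}$ are compact. Set $z_*=0$ when $Z=\emptyset$.

Let $z(t)$ be smooth and vanish at the endpoints, and put $\phi_\epsilon=\phi+\epsilon z$. Then

$$G\equiv g(\phi_\epsilon)/\epsilon=g/\epsilon+\nabla^2L\,z+O(\epsilon).$$

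Let $\xi$ attain the maximum defining $\ell_\epsilon(\phi_\epsilon,\dot\phi_\epsilon)$. If $\Delta'g<0$, then $\Delta'G$ is negative and of order $1/\epsilon$ for small $\epsilon$. Applying (6) to $\{\Delta\}$ gives

$$\Delta'\xi\le\big(p\log2-|\xi|^2/2\big)/|\Delta'G|.\tag{12}$$

*Times with $Z=\emptyset$.* At almost every such time, $\dot\phi=\sum\mu_\Delta\Delta$, where the sum is over $\Delta'g<0$ and the $\mu_\Delta\ge0$ are not all zero. The number $\tau_\epsilon=\sum\mu_\Delta/|\Delta'G|$ is of exact order $\epsilon$. By (12),

$$\xi'\dot\phi_\epsilon\le\tau_\epsilon\big(p\log2-|\xi|^2/2\big)+\epsilon|\xi||\dot z|\le\tau_\epsilon p\log2+\frac{\epsilon^2|\dot z|^2}{2\tau_\epsilon}\to0.$$

*Times with $Z\ne\emptyset$.* Here (6) gives

$$|\xi|^2/2\le\sigma^2/2+\xi'M_ZG,\qquad M_ZG=M_Z\nabla^2L\,z+O(\epsilon).$$

Thus $|\xi|\le K(1+|z|)$ for small $\epsilon$, with $K$ independent of $z$. By (11),

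$$\xi'w\le\tau(\sigma^2-|\xi|^2)/2+K(1+|z|)|z-z_*|+O(\epsilon).$$

Also, $\limsup\xi'b\le0$ by (12). Since $\xi'u-\tau|\xi|^2/2\le|u|^2/(2\tau)$, we obtain

$$\limsup_{\epsilon\to0}\xi'\dot\phi_\epsilon\le\sigma|u|+\eta\sigma^2/2+K(1+|z|)|z-z_*|.$$

*Integration.* For fixed $z$, the integrand $\xi'\dot\phi_\epsilon$ is bounded uniformly in $t$ and small $\epsilon$. Indeed, (6) applied to $\Sigma$ gives $|\xi|\le2|G|$, so $\epsilon\xi'\dot z$ is bounded. We have already bounded $\xi$ when $Z\ne\emptyset$. If $Z=\emptyset$ and $\xi'\dot\phi>0$, then some $\Delta$ has $\Delta'g<0<\Delta'\xi$. For this $\Delta$ we have $\Delta'G\le K$, so (6) applied to $\{\Delta\}$ again bounds $\xi$.

Lemma 1 and the reverse Fatou lemma now give

$$\limsup_{\epsilon\to0}V_\epsilon(x,y)\le\int\ell_0(\phi,\dot\phi)\,dt+K\eta+K\int(1+|z|)|z-z_*|\,dt.$$

Let $z\to z_*$ in $L^2$, then let $\eta\to0$, and take the infimum over $\phi$. Q.E.D.

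### C. Proof of Proposition 1

For (a), the set $Z=\{\Delta:\Delta'\nu=0\}$ is half of $\Sigma$. By (6),
$$\Lambda(G,\sigma_0\nu-M_ZG)\le\sigma_0^2/2+\log2=\sigma_0^2.$$
The solution of $\dot\phi=\sigma_0\nu-M_Zg(\phi)/\epsilon$ starting at $x$ has $\nu'\dot\phi=\sigma_0$. It therefore leaves $U$ by time $w/\sigma_0$, with action at most $\sigma_0w$.

For (b), fix $0<\beta<\sigma_0$ and $\eta>0$. For small $\epsilon$, (7) gives $\ell_\epsilon(\cdot,v)\ge\beta g'v/(f(L)+\eta)$ on $U$. Integrating up to the first exit from $U$ shows that every exiting path costs at least $\beta\int_{L(x)}^b du/(f(u)+\eta)$. Let $\eta\to0$ and $\beta\to\sigma_0$. Q.E.D.

### D. Proofs of Theorems 2–4

We use two published results.

**(F1)** ([4, Th. 6.3.3]) Let $\mu_x$ be probability laws on $\mathbf R^p$, weakly continuous in $x$. Suppose that their supports have convex hull $\mathbf R^p$, and that their moment generating functions are bounded in $x$ at each argument. Consider $N$ steps of $x_{j+1}=x_j+v_j/N$, where $v_j$ has conditional law $\mu_{x_j}$. The interpolated paths satisfy the large deviation principle with speed $N$, in Laplace form uniformly over initial points in compact sets. The rate is the integral of the Legendre transform of the log moment generating function.

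**(F2)** ([11]; see [6, Ch. 6, Sec. 4] for the reduction to stable points) Let $P_q$ be Markov kernels on a compact metric space. Suppose that, for each open $O$, $q\log P_q(x,O)\to-\inf_{y\in O}\rho(x,y)$ uniformly in $x$ as $q\to0$, where $\rho$ is continuous. Let $\bar\rho(x,y)$ be the infimum of $\sum\rho(x_i,x_{i+1})$ over chains of at least one step from $x$ to $y$. Assume that only finitely many points satisfy $\bar\rho(x,x)=0$, and that no two of them satisfy $\bar\rho(x,y)=\bar\rho(y,x)=0$. Call such a point $x$ stable if $\bar\rho(x,y)>0$ for all $y\ne x$. Then every weak limit of invariant probability measures of $P_q$ is carried by the stable points that minimize $\mathcal E_{\bar\rho}$, with trees formed on the stable points.

For the noise of Theorem 4, we replace $h$ in (3) and (4) by

$$\tilde h(G,\xi)=\log E\exp\big[(\Delta'\xi)^2/2-(\Delta'G)(\Delta'\xi)\big].\tag{13}$$

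**Lemma 4.** Assume H1, J1, and J3, with the noise of either J2 or Theorem 4. Let $V$ be the corresponding cost (4) at the given $\epsilon$. Then $V$ is finite and continuous. If $Q>3B_V$, then $\hat\theta_k$ converges in probability to the set of minimizers of $\mathcal E_V$.

*Proof: Step 1: The action.* In both cases, Jensen's inequality and Hoeffding's lemma give $|\xi|^2/2\le h(G,\xi)+\xi'G\le K|\xi|^2$ for $G=g/\epsilon$. Hence

$$|v+G|^2/K\le\Lambda(G,v)\le|v+G|^2/2.\tag{14}$$

Straight segments and the triangle inequality show that $V$ is finite and Lipschitz.

Let $\rho$ be the infimum (4) restricted to $T=1$. By convexity and (14), the local Lipschitz constant of $\Lambda(G,\cdot)$ at $v$ is at most $K(1+|v|)$. We can move the endpoints of a nearly optimal path by $\delta$ by speeding it up by the factor $1/(1-2\delta)$ and attaching two segments. This adds $O(\delta)$ to the action, so $\rho$ is continuous.

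On a closed path $\int G'\dot\phi=0$, so the action is at least $K^{-1}\int(|G|^2+|\dot\phi|^2)$. A closed path of duration at least 1 and small action therefore stays near one critical point. Thus the points with $\bar\rho(x,x)=0$ are exactly the critical points, and no two are joined in both directions at zero cost. Waiting at a critical point $x$ is free, so $\bar\rho(x,\cdot)=V(x,\cdot)$.

Gradient flow lines have zero action, and almost all of them end in $\mathcal M$. By continuity,

$$\min_{m\in\mathcal M}V(x,m)=0\quad\text{for every }x.\tag{15}$$

Leaving a local minimum has positive cost, since $|v+G|^2\ge4\max(G'v,0)$. The stable points are therefore exactly the points of $\mathcal M$.

*Step 2: The frozen chain.* Hold the parameters in (1) at their $k$th values, and put $N=\lfloor1/q_k\rfloor$. Compare this chain with the walk in (F1) having $v_j=-\Delta_j\Delta_j'g(x_j)/\epsilon+\omega_j$. By Taylor's formula and Gronwall's inequality, their distance over $N$ steps is at most
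$$K(q_k+c_k^2)\Big(1+N^{-1}\sum_{j\le N}|\omega_j|\Big).$$
The probability that this exceeds a fixed positive number is superexponentially small in $N$. By (F1) and the continuity of $\rho$, the $N$-step kernels satisfy the hypothesis of (F2). Their invariant measures therefore concentrate on the minimizers of $\mathcal E_V$ as $k\to\infty$.

*Step 3: Mixing.* Choose $m$ attaining $B_V$, and $\eta>0$ with $B_V+3\eta<Q/3$. By (15), $V(x,m)\le B_V$ for all $x$. By compactness and free waiting at $m$, there is an integer $T$ such that every $x$ can be joined to $m$ in time $T$ with action less than $B_V+\eta$. For fixed $\delta>0$ and large $k$, the frozen chain is then within $\delta$ of $m$ after $TN$ steps with probability at least $\exp[-(B_V+2\eta)/q_k]$, from any starting point.

From any $x$, the law after $p$ steps dominates the density $q_k^{-p}/K$ on the ball of radius $3q_k$ about $x$. Under J2 this holds because $\hat g_k$ is bounded. For the noise of Theorem 4, condition on the $p$ perturbations forming a fixed basis. The signed step lengths along that basis, divided by $q_k$, are then conditionally Gaussian with bounded means and fixed variance.

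Apply this bound $\lceil\delta/q_k\rceil$ times, through balls of radius $q_k$ centered along a segment to $m$. The resulting law dominates $e^{-K\delta/q_k}$ times the uniform law on the ball of radius $q_k$ about $m$, with $K$ independent of $\delta$.

Choose $\delta$ with $K\delta<\eta$. A block of $O(\log k)$ steps then satisfies Doeblin's condition with constant at least $(k+1)^{-(B_V+3\eta)/Q}$. Consequently, after $n=\lceil k^{1/3}\rceil$ steps, the frozen chain is within $o(1)$ of its unique invariant measure in total variation, uniformly in the starting point.

*Step 4: Removing the freeze.* For $k-n\le j<k$, we have $|q_j/q_k-1|+|c_j-c_k|=O(n/k)$, and (2) is Lipschitz in the perturbation width. Given the state and the perturbation, the true and frozen increments divided by $q_k$ are nondegenerate Gaussians on a common space, either $\mathbf R^p$ or the line spanned by $\Delta_j$. Their parameters differ by $O(n/k)$, and so their total variation distance is $O(n/k)$. Over the $n$ steps preceding $k$, the total error is $O(n^2/k)\to0$. Steps 2 and 3 now give the lemma. Q.E.D.

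*Proof of Theorem 2:* By Theorem 1 and the finiteness of $\mathcal M$, we have $B_{V_\epsilon}\to B_D$ and $\mathcal E_{V_\epsilon}(m)\to\mathcal E_D(m)$ for each $m$. A tree whose arrows all point to a minimum attaining $B_D$ shows that $\min\mathcal E_D<\infty$. For small $\epsilon$, it follows that $Q>3B_{V_\epsilon}$ and that every minimizer of $\mathcal E_{V_\epsilon}$ minimizes $\mathcal E_D$. Apply Lemma 4. Q.E.D.

*Proof of Theorem 3:* Every local minimum $m\ne0$ lies in $\Omega$. One of the vectors $\nu=\pm(e_1+e_2)/\sqrt2$ satisfies $\nu'(\theta-m)\le2$ on $\Omega$. By Proposition 1(a), the boundary $\partial\Omega$ can be reached from $m$ at cost at most $2\sigma_0$.

Outside $\Omega$, the gradient flow does not decrease any $|\theta_i-\pi|$, for coordinates in $[0,2\pi]$. It carries to 0 every boundary point having no coordinate equal to $\pi$. By continuity, $V_\epsilon(\cdot,0)=0$ on $\partial\Omega$. Hence $V_\epsilon(m,0)\le2\sigma_0$, and $3B_{V_\epsilon}\le6\sigma_0<8$.

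Outside $\Omega$, the Cauchy–Schwarz inequality gives $|g|^2\le p[1-(1-L/p)^2]$. On $\partial\Omega$ we have $L\ge2p-2$. Proposition 1(b) therefore yields

$$\liminf_{\epsilon\to0}V_\epsilon(0,m)\ge\sigma_0\sqrt p\,\arccos(2/p-1)\ge\sigma_0\pi/\sqrt2>2\sigma_0.$$

In an optimal $m$-tree, delete the arrow leaving 0 and add the arrow $m\to0$. For small $\epsilon$, the result is a strictly cheaper $0$-tree. Thus 0 is the unique minimizer of $\mathcal E_{V_\epsilon}$, and Lemma 4 applies. Q.E.D.

*Proof of Theorem 4:* The function (13) is invariant under $\xi\mapsto2G-\xi$, so $\Lambda(G,v)-\Lambda(G,-v)=2G'v$. Reversing paths gives
$$V(x,y)-V(y,x)=2[L(y)-L(x)]/\epsilon.$$
Reversing the arrows on the route from $m_2$ to $m_1$ maps $m_1$-trees bijectively to $m_2$-trees, and it changes each cost by $2[L(m_2)-L(m_1)]/\epsilon$. Hence $\mathcal E_V-2L/\epsilon$ is constant on $\mathcal M$. Lemma 4 gives the result for $Q>3B_V$. Q.E.D.

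### E. Proof of Comment 1

The values and gradients of a trigonometric polynomial of degree at most $p+1$ can be prescribed at any $p+1$ distinct points of $\Theta$. To prescribe them at one point, multiply a polynomial of degree one by the factors $\sum_i[1-\cos(\theta_i-x_i)]$ belonging to the other points $x$. The parametric transversality theorem then gives H3 for almost every added polynomial. The case $W=\mathbf R^p$ gives H1.

Suppose that H4 fails for a subspace $W$ of dimension $r\ge1$. The curve selection lemma gives an arc in a translate of $W$ on which $P_Wg=0$, and the loss is constant along it. So one translate of $W$ contains $p+1$ distinct points with $P_Wg=0$ and equal losses. Such configurations depend on $p+pr$ parameters and must satisfy $p+(p+1)r$ equations. These equations are independent as functions of the polynomial's coefficients. Since there are more equations than parameters, parametric transversality excludes solutions for almost every polynomial. Q.E.D.
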